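# Exact retrieval threshold for a long sequence in layered neural networks with wide learning windows or near-critical noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feed-forward layered network of $N$ binary units per layer stores one cyclic sequence of $p=\alpha N$ random patterns. The Hebbian and sequential couplings are given by a nonnegative learning kernel of variance $D$, and no condensed patterns are singled out in advance. We prove that retrieval has a sharp threshold $\alpha_*(T)$ in the limit $(1-T)^2/D\to0$, for regular kernels and synaptic noise $T<1$ bounded away from zero. The threshold has a closed form and does not depend on the kernel. The limit covers wide learning windows at any such $T$, and every fixed proper mixture of Hebbian and one-step sequential learning as $T\to1$. For fixed $\alpha/\alpha_*<1$, a suitably prepared state propagates as a sech-shaped pulse of overlaps through exponentially many layers. For fixed $\alpha/\alpha_*>1$, all overlaps decay from every initial state. The threshold tends to $1/(6\pi)$ as $T\to0$ and behaves as $(1-T)^2/6$ as $T\to1$.

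## I. Introduction

Since Hopfield's work [1], asymmetric couplings have been used to make a neural network run through a sequence of stored patterns. The storage capacity is well understood when a single pattern is condensed at each step. At zero temperature it is $\alpha_c\simeq0.269$, both for the layered network [2] and for the recurrent network with purely sequential couplings [3].

When Hebbian and sequential couplings compete, each pattern passes part of its overlap to its neighbours. Coolen and Sherrington [4] studied this for finitely many patterns. Metz and Theumann [5,6] treated extensive loading in the layered network by splitting the interaction into two blocks: a short cycle that carries the signal, and a long cycle that only produces noise. The split justifies their separation into condensed and non-condensed patterns. Even then the noise obeys an infinite hierarchy of equations, which they handled numerically. Their work does not address whether the long cycle can itself be retrieved, or up to what load.

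For symmetric couplings along one long cycle, replica equations have been solved numerically with a prescribed number of condensed patterns [7,8]. Travelling profiles of overlaps, and the dependence of their speed on the learning kernel, have been analysed in rate networks [9,10]. Other recent work changes the model, through higher-order interactions [11] or input-driven dynamics [12]. We know of no exact retrieval threshold for a long sequence under competing pairwise couplings.

Here we remove the split and find that threshold, starting from the microscopic dynamics. With $\beta=1/T$ and a standard Gaussian variable $Z$, it is

$$
\alpha_*(T)=\frac{s^2}{12}\Big(1-\beta\,\mathbb E\big[Z^2\operatorname{sech}^2(\beta sZ)\big]\Big),\qquad\text{where}\quad \beta\,\mathbb E\operatorname{sech}^2(\beta sZ)=1 .\tag{1}
$$

The result is asymptotic: we let $N\to\infty$ and then $(1-T)^2/D\to0$, under the regularity assumptions (3) below. Capacity is meant in the sense of existence of a retrieval state.

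The kernel spreads the overlaps by diffusion, while the fourth cumulant of binary patterns focuses them. The resulting soliton must share a fixed variance of the local field with the noise. A similar competition between a soliton and a Gaussian background occurs in Gibbs measures of the focusing Schrödinger equation [13]. The layered network has no detailed balance, but its limit equations turn out to have a free energy, and this gives both sides of the threshold.

Section II defines the model and Section III derives the limit equations. Section IV states and proves the theorem, and Section V discusses its scope.

## II. The model

Each layer $l=0,1,\dots$ has $N$ units $\sigma_i(l)=\pm1$ and patterns $\xi_i^\mu(l)=\pm1$, $\mu\in\mathbb Z_p$. All pattern components are independent and unbiased, and $p/N\to\alpha>0$. The couplings are

$$
J_{ij}(l)=\frac1N\sum_{\mu,\mu'}\xi_i^\mu(l+1)\,a_{\mu-\mu'}\,\xi_j^{\mu'}(l),\tag{2}
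$$

where $(a_k)$ is a finitely supported probability distribution on $\mathbb Z$ with mean $\bar a$ and variance $D$. Given layer $l$ and the patterns, the $\sigma_i(l+1)$ are independent with means $f\big(\sum_jJ_{ij}(l)\sigma_j(l)\big)$, where $f(x)=\tanh\beta x$. The initial state may depend arbitrarily on the patterns of layer $0$, but not on later ones. Probabilities refer to both the patterns and the updates.

The overlaps are $m^\mu(l)=N^{-1}\sum_i\xi^\mu_i(l)\sigma_i(l)$. Write $A$ for convolution with $a$, and put $h(l)=Am(l)$. The local field on the next layer is then $\xi_i(l+1)\cdot h(l)$.

Fix a constant $\Lambda$. We call $(a,T)$ *admissible* if

$$
\frac1\Lambda\le T<1,\quad D\ge\frac1\Lambda,\quad \sum_ka_k|k-\bar a|^3\le\Lambda D^{3/2},\quad |\hat a(\varphi)|^2\le\frac1{1+D\varphi^2/\Lambda}\quad(|\varphi|\le\pi).\tag{3}
$$

The rule of [4,5] is $a_0=\nu$, $a_1=1-\nu$. It satisfies the kernel conditions for each $0<\nu<1$, with $\Lambda$ depending on $\nu$. Uniform windows of $R\ge2$ consecutive patterns satisfy them with $\Lambda$ independent of $R$.

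Define

$$
K(x)=\mathbb Ef'(xZ),\qquad g(x)=-\tfrac13\mathbb Ef'''(xZ)=-K'(x)/3x>0 .
$$

Let $s\in(0,1)$ solve $K(s)=1$, put $g=g(s)$, and set

$$
\alpha_*=\frac{gs^4}4,\qquad \lambda=\frac{\alpha}{4\alpha_*},\qquad \epsilon=\frac{g^2s^4}{D},\qquad W=\sqrt{D/\epsilon}.\tag{4}
$$

Gaussian integration by parts shows that this $\alpha_*$ agrees with (1). The natural units are $W$ patterns and $1/\epsilon$ layers.

From now on $C,c>0$ depend only on $\Lambda$ and $\lambda$ unless stated otherwise, and $\asymp$ means equality up to such constants. The symbol $o(1)$ refers to $\epsilon\to0$, uniformly over admissible pairs. Since $g(x)\asymp1$ for bounded $x$,

$$
s^2\asymp\beta-1,\qquad \epsilon\asymp\frac{(1-T)^2}D,\qquad \epsilon=o(s^2),\qquad K(s\sqrt\theta)-1\asymp s^2(1-\theta)\quad(\theta\text{ bounded}).\tag{5}
$$

Also, $xK(x)=\mathbb E[Zf(xZ)]$ is increasing in $x$.

## III. Dynamics of the network

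### A. One layer

Let $\Phi(h)=\mathbb E[\xi f(\xi\cdot h)]$, with $\xi$ uniform on $\{\pm1\}^p$, and write

$$
m(l+1)=\Phi(h(l))+\zeta_l .
$$

**Lemma 1.** Put $K[h]=\mathbb Ef'(\xi\cdot h)$ and $g[h]=-\frac13\mathbb Ef'''(\xi\cdot h)$. For $\|h\|_2\le C$,

$$
\Phi_\mu(h)=K[h]\,h_\mu+g[h]\,h_\mu^3+O(|h_\mu|^5),\qquad \big|K[h]-K(\|h\|_2)\big|+\big|g[h]-g(\|h\|_2)\big|\le C\|h\|_4^4 ,
$$

and $c\le K[h]\le\beta$. For every $h$,

$$
K[h]\ge\beta(1-\beta^2\|h\|_2^2),\qquad \|\Phi(h)\|_2^2\le\psi(\|h\|_2^2),\qquad \psi(X):=\frac{\beta^2X}{1+\frac23\beta^2X}.
$$

*Proof.* The function $\chi(x)=\mathbb Ef\big(x+\sum_{\mu'\ne\mu}\xi_{\mu'}h_{\mu'}\big)$ is odd. Therefore $\Phi_\mu=\chi(h_\mu)$, $K[h]=\chi'(h_\mu)$ and $g[h]=-\chi'''(h_\mu)/3$. Taylor's formula for an odd function gives $\chi(x)=x\chi'(x)-\frac13x^3\chi'''(x)+O(|x|^5)$.

Replacing the $\xi_\mu$ one at a time by Gaussians, which have the same first three moments, gives the second estimate. The lower bounds on $K[h]$ follow from Chebyshev's inequality and from $f'(x)\ge\beta(1-\beta^2x^2)$. The last bound follows from Bessel's inequality, $f(x)^2\le\psi(x^2)$ and the concavity of $\psi$. ∎

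Let $S$ denote the shift of the pattern index.

**Lemma 2.** Fix $a,T,\alpha$, an integer $n_0$ and $\delta>0$. There is $c_0>0$ such that, for large $N$, the following holds with probability at least $1-e^{-c_0N}$. For all $l'\le l\le e^{c_0N}$ with $l-l'\le n_0$, and all $|k|\le n_0$,

$$
\|\zeta_l\|_\infty\le\delta,\qquad \big|\langle\zeta_l,S^k\zeta_{l'}\rangle-\alpha\mathbf 1_{\{l=l',\,k=0\}}\big|\le\delta,\qquad |\langle\zeta_l,S^ky\rangle|\le\delta\|y\|_2 ,
$$

where $y$ is $h(l')$ or $\Phi(h(l))$.

*Proof.* Given the past, $m(l+1)$ is the mean of $N$ independent copies of $Y=\sigma\xi$. We have $\mathbb EY=\Phi(h(l))$, $\mathbb EYY^{\mathsf T}=I$ and $|Y\cdot y|=|\xi\cdot y|$. Thus $\bar Y=Y-\mathbb EY$ is sub-Gaussian in each direction, with an absolute constant.

Each bound that is linear in $\zeta_l$ therefore fails with exponentially small probability. A net of $5^p$ directions shows that the partial sums $P_i=N^{-1}\sum_{i'<i}\bar Y_{i'}$, and $\zeta_l$ itself, have bounded norm outside an exponentially small event. Finally,

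$$
\langle\zeta_l,S^k\zeta_l\rangle=N^{-2}\sum_i\langle\bar Y_i,S^k\bar Y_i\rangle+N^{-1}\sum_i\langle\bar Y_i,(S^k+S^{-k})P_i\rangle .
$$

The first sum has independent terms of size $O(1/N)$, and its mean tends to $\alpha\mathbf 1_{\{k=0\}}$. The second, stopped when $\|P_i\|_2$ first exceeds its bound, is a martingale with sub-Gaussian increments of size $O(1/N)$. Both concentrate exponentially. A union bound over the layers completes the proof. ∎

We work on this event, so all further arguments are deterministic. We choose $n_0$ large and $\delta$ small after the kernel, $T$ and the lengths of our time windows have been fixed. Errors that vanish as $\delta\to0$ and $N\to\infty$ are then negligible against any power of $\epsilon$. We indicate them by $\simeq$, and omit them in inequalities. In particular,

$$
\|m(l+1)\|_2^2\le\psi(\|h(l)\|_2^2)+2\alpha\le C.\tag{6}
$$

### B. Rescaling and bounds

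We represent $h(l)$, in a moving frame, by the step function

$$
U_l(x)=s^{-1}\sqrt W\,h^{\lfloor Wx+\bar al\rfloor}(l),
$$

and rescale $\zeta_l$ in the same way. Write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_*=\|\cdot\|+\|\cdot\|_\infty$, and $\theta_l=\|U_l\|^2$.

These functions live on a circle of length $p/W$. Each comparison below involves a number of them that is independent of $N$, all bounded in $L^2$. By the pigeonhole principle there is an arc, of length tending to infinity with $N$, on which their norms all tend to zero. Our linear operators are convolutions with fixed probability measures, so cutting the circle in the middle of this arc produces only negligible errors. We therefore work on the line.

In these units $A$ is convolution with a centred measure of variance $\epsilon$, and $h_\mu^2=\epsilon U^2/g$. With $K_l=K[h(l)]$ and $g_l=g[h(l)]$, Lemma 1 gives

$$
U_{l+1}=A(K_lU_l+n_l+\zeta_l),\qquad n_l=\epsilon\frac{g_l}gU_l^3+O(\epsilon^2|U_l|^5),\qquad |n_l|\le C\epsilon|U_l|^3,\tag{7}
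$$

$$
|K_l-K(s\sqrt{\theta_l})|+|g_l-g(s\sqrt{\theta_l})|\le C\epsilon\|U_l\|_\infty^2.\tag{8}
$$

We need three facts about the kernel. Let $y$ be a step function with steps of length $1/W$, and put $\partial y=W[y(\cdot+1/W)-y]$. First, (3) and Parseval's identity give the first inequality below, and summing the differences of $y^2$ gives the second:

$$
\|Ay\|^2+\frac\epsilon\Lambda\|\partial Ay\|^2\le\|y\|^2,\qquad \|y\|_\infty^2\le2\|y\|\,\|\partial y\|.\tag{9}
$$

Second, for $n\ge1$,

$$
G_n:=W\sum_k(a^{*n}_k)^2\asymp(\epsilon n)^{-1/2},\qquad \|A^ny\|_\infty\le G_n^{1/2}\|y\|.\tag{10}
$$

The upper bound on $G_n$ follows by integrating the last condition in (3), and the lower bound from Chebyshev's inequality.

Third, let $H_t=e^{t\partial_x^2/2}$ and $G(t)=(4\pi t)^{-1/2}$. Uniformly for $t=\epsilon n$ in compact subsets of $(0,\infty)$,

$$
G_n=G(t)+o(1),\qquad \|A^ny-H_ty\|_*\le o(1)\|y\|.\tag{11}
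$$

Indeed, the third-moment condition makes the centred characteristic function of $a^{*n}$ at $k/W$ converge to $e^{-tk^2/2}$. It is dominated by $(1+tk^2/2\Lambda)^{-1}$. So the integral kernel of $A^n$ on step functions converges uniformly to the heat kernel, and hence also in $L^1$ and $L^2$ in each variable. Schur's test and the Cauchy–Schwarz inequality give (11).

We now separate signal from noise, starting at an arbitrary layer $j$. Put $\Pi_{j,l}=K_j\cdots K_{l-1}$ and $w_l=\Pi_{j,l}^{-2}$. Then $U_l/\Pi_{j,l}=v_l+r_l$, where $v_j=U_j$, $r_j=0$ and

$$
v_{l+1}=A(v_l+n_l/\Pi_{j,l+1}),\qquad r_{l+1}=A(r_l+\zeta_l/\Pi_{j,l+1}).\tag{12}
$$

Lemma 2 gives $\|r_l\|_\infty\simeq0$. It also gives $\langle A^nv_l,A^nr_l\rangle\simeq0$, because $v_l$ is a combination of shifts of $U_j$ and of the $n_i$, and the latter are bounded in $L^1$. Since $\alpha/(s^2W)=\lambda\epsilon$, we obtain

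$$
w_l\|A^nU_l\|^2\simeq\|A^nv_l\|^2+\lambda\epsilon\sum_{i=j}^{l-1}w_{i+1}G_{l-i+n}\qquad(n\ge0).\tag{13}
$$

The last sum is $\|A^nr_l\|^2$. It replaces the hierarchy of noise correlations in [5].

**Lemma 3.** There is $B=B(\Lambda,\lambda)\ge2$ such that, for small $\epsilon$:

(i) The bound $\|U_l\|^2+(\epsilon/\Lambda)\|\partial U_l\|^2\le B$ holds for all $l\ge Cs^{-2}$. Once it holds at some layer, it holds at all later ones.

(ii) If it holds at $j$ and $t=\epsilon(l-j)\in[0,1]$, then $\Pi_{j,l}\ge c$ and

$$
\|U_l/\Pi_{j,l}-A^{l-j}U_j\|_*\le Ct^{1/4}.\tag{14}
$$

(iii) Fix $t_0\in(0,1]$. If $\epsilon j\ge t_0$ and $0\le\epsilon(l-j)\le1$, then $\Pi_{j,l}+\|U_j\|_\infty\le C(t_0)$ and $\theta_j=1+o(1)$.

*Proof.* (i) We have $\alpha\le Cs^4$ and $\beta^2-1\le Cs^2$. So for large $B$, $\psi(X)+2\alpha\le X-cX^2$ whenever $Bs^2\le X\le C$. Iterate (6), using the monotonicity of $\psi$ and (9). Note that $s^{-2}=o(1/\epsilon)$.

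(ii) By (13), $\Pi_{j,i}\|v_i\|\le C$. Using (7) and (9),

$$
\|n_i\|/\Pi_{j,i+1}\le C\epsilon\,\Pi_{j,i}\|v_i\|_\infty^2\le C\epsilon\|\partial v_i\| .
$$

Hence

$$
\|v_{i+1}\|^2+\frac\epsilon\Lambda\|\partial v_{i+1}\|^2\le(1+C\epsilon)\|v_i\|^2+\frac{\epsilon}{2\Lambda}\|\partial v_i\|^2 .
$$

Summing gives $\|v_l\|^2+\epsilon\sum_{i=j}^l\|\partial v_i\|^2\le C$. By (10) and Cauchy–Schwarz,

$$
\|v_l-A^{l-j}U_j\|_*\le C\epsilon\sum_{i=j}^{l-1}(1+G_{l-i}^{1/2})\|\partial v_i\|\le Ct^{1/4}.
$$

Next suppose that the maximum of $w$ on $[j,j+t_1/\epsilon]$ is attained at $l>j$. Then $K_{l-1}\le1$, which forces $\theta_{l-1}\ge c$ by Lemma 1 and (5). Also $w_l\le Cw_{l-1}$. Equation (13) at layer $l-1$ now gives $w_l\le C+C\sqrt{t_1}\,w_l$. Thus $w\le C$ if $t_1$ is a small constant, and by multiplication $w\le C$ for all $t\le1$. Then $\|r_l\|^2\le C\sqrt t$, and (14) follows.

(iii) Apply (13) from the layer $j'=j-\lfloor t_0/2\epsilon\rfloor$. By (ii),

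$$
B\ge\theta_l\ge\lambda\epsilon\sum_{i=j'}^{j-1}\Pi_{i+1,j}^2\,\Pi_{j,l}^2\,G_{l-i}\ge c\,t_0\,\Pi_{j,l}^2 .
$$

This bounds $\Pi_{j,l}$. Using that bound with $t_0/2$ in place of $t_0$, together with (14) and (10), bounds $\|U_j\|_\infty$.

To control $\theta$, we first show that

$$
\theta_{l+n}=\Pi_{l,l+n}^2\,\theta_l+o(1)\qquad\text{if }\epsilon l\ge t_0/2\text{ and }\epsilon n=o(1).\tag{15}
$$

Choose $n\ll n'\ll1/\epsilon$ and apply (14) from layer $l-n'$ to both $U_l$ and $U_{l+n}$. Then (15) follows from the Fourier bound $0\le\|A^{n'}y\|^2-\|A^{n'+n}y\|^2\le(n/n')\|y\|^2$.

Fix $\eta>0$. While $\theta_i<1-\eta$, equations (5) and (8) give $K_i\ge1+c\eta s^2$. Since $\Pi$ is bounded, a run of such layers lasts only $O(1/\eta s^2)=o(1/\epsilon)$ steps. Let $l$ be the first layer of the run. By (15), (8) and the monotonicity of $xK(x)$,

$$
\theta_l=K(s\sqrt{\theta_{l-1}})^2\theta_{l-1}+o(1)\ge1-\eta-o(1).
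$$

Because $K_i\ge1$ during the run, (15) preserves this bound throughout it. Runs with $\theta_i>1+\eta$ are treated in the same way, using $\Pi\ge c$. ∎

### C. The limit equations

For $u_0\in L^2\cap L^\infty$ with $\|u_0\|=1$, consider

$$
v(t)=H_tu_0+\int_0^tH_{t-t'}\frac{v(t')^3}{w(t')}\,dt',\qquad w(t)=\|v(t)\|^2+\lambda\int_0^tG(t-t')w(t')\,dt'.\tag{16}
$$

The nonlinearities are Lipschitz on the sets

$$
\|v\|_*\le B',\qquad 1/B'\le w\le B'.\tag{17}
$$

Picard iteration and Gronwall's lemma for the integrable kernel $G$ therefore give the following *stability property*. If a pair obeys (17) and satisfies (16) on $[0,\tau]$ up to a sufficiently small error $\eta$, then (16) has a unique solution on $[0,\tau]$, within $C(B',\tau)\eta$ of that pair. Here $v$ is measured in $\|\cdot\|_*$.

Write $\int_k=\int dk/2\pi$, so that $G(t)=\int_ke^{-k^2t}$. The state $z=(u,\rho)$ consists of the signal and the noise spectrum,

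$$
u=\frac v{\sqrt w},\qquad \rho(t,k)=\frac{\lambda}{w(t)}\int_0^te^{-k^2(t-t')}w(t')\,dt'.
$$

Put $\kappa=\dot w/2w$ and $M=\|u\|^2$. The necessary regularity is checked in Lemma 4. Equation (16) then reads

$$
\dot u=\tfrac12u_{xx}+u^3-\kappa u,\qquad \dot\rho=\lambda-(k^2+2\kappa)\rho,\qquad M+\int_k\rho=1.\tag{18}
$$

The network itself does not distinguish noise from a signal of very small amplitude. We therefore compare states by the pseudometric

$$
d(z,z')=\|u-u'\|_\infty+\sup_{t\ge0}e^{-t}|\Sigma_t(z)-\Sigma_t(z')|,\qquad \Sigma_t(z)=\|H_tu\|^2+\int_ke^{-k^2t}\rho ,
$$

and identify a function $U$ with $(U,0)$. On bounded sets, $d\le C\big(\|u-u'\|_*+\int_k|\rho-\rho'|\big)$.

**Proposition 1.** Fix $t_0\in(0,1]$ and $\tau\ge1$. For small $\epsilon$ and every $j\ge t_0/\epsilon$, equation (16) with $u_0=U_j/\|U_j\|$ has a solution on $[0,\tau]$. It obeys (17) on $[0,1]$ with $B'=B'(\Lambda,\lambda,t_0)$. Uniformly in $j$,

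$$
\max_{0\le\epsilon n\le\tau}d\big(U_{j+n},z(\epsilon n)\big)=o(1).
$$

*Proof.* By Lemma 3, the pair $(v_l,w_l)$ obeys (17) on the window, with a constant that is independent of $\tau$ on the first unit of time. Also $\theta_l$, $K_l$ and $g_l/g$ tend to one. Hence $n_i/\Pi_{j,i+1}=\epsilon v_i^3/w_i+o(\epsilon)$ in $\|\cdot\|_*$.

Sum (12), and use (13) with $n=0$. By (11) the sums become the integrals in (16). The terms with $\epsilon(l-i)\le t_1$ contribute only $O(\sqrt{t_1})$, and $t_1$ is arbitrary.

For the free term we need $A^nU_j=H_{\epsilon n}U_j+o(1)$ down to $n=0$. By (14), $U_j$ is within $O(t_1^{1/4})$ of a bounded multiple of $A^{n_1}U_{j-n_1}$, where $n_1=\lceil t_1/\epsilon\rceil$. For the latter function the claim follows from (11). Both $A$ and $H_t$ contract $\|\cdot\|_*$, so we may let $t_1\to0$. The same conclusion holds for each $U_l$ and, by (12), for each $v_l$.

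The stability property now gives $v_l=v(t)+o(1)$ and $w_l=w(t)+o(1)$ at $t=\epsilon(l-j)$. Since $\|r_l\|_\infty\simeq0$, this controls the first term of $d$. Equation (13) with general $n$ controls the second. ∎

## IV. Results

**Theorem.** Fix $\Lambda$, a ratio $\alpha/\alpha_*\in(0,1)\cup(1,\infty)$, and $\eta>0$. There is $\epsilon_0>0$ such that the following holds for every admissible $(a,T)$ with $\epsilon\le\epsilon_0$.

**(a)** Suppose $\alpha>\alpha_*$. For each $\eta'>0$ there is $c_0>0$ such that, for large $N$ and any initial state, with probability at least $1-e^{-c_0N}$,

$$
\max_\mu|m^\mu(l)|\le Ce^{-c\epsilon l}+\eta'\qquad\text{for all }l\le e^{c_0N}.
$$

**(b)** Suppose $\alpha<\alpha_*$, and put

$$
\omega=\tfrac14\Big(1+\sqrt{1-\alpha/\alpha_*}\Big),\qquad m_*=2\omega\sqrt{\alpha_*/D}.
$$

There are $c_0>0$ and a random initial state such that, for large $N$, the following holds with probability at least $1-e^{-c_0N}$. For all $1/\epsilon\le l\le e^{c_0N}$ there are centres $x_l$ with

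$$
\max_\mu\Big|m^\mu(l)-m_*\operatorname{sech}\frac{\omega|\mu-x_l|}{W}\Big|\le\eta m_*,\qquad |x_{l+n}-x_l-\bar an|\le\eta W\quad(0\le n\le1/\epsilon).
$$

Distances are taken modulo $p$.

### A. A free energy for the limit equations

For $\omega>0$ put

$$
Q_\omega=\omega\operatorname{sech}\omega x,\qquad \rho_\omega=\frac\lambda{k^2+\omega^2},\qquad E(u)=\|u_x\|^2-\|u\|_4^4 .
$$

Then $\|Q_\omega\|^2=2\omega$ and $\int_k\rho_\omega=\lambda/2\omega$. The pair $(Q_\omega,\rho_\omega)$ is a stationary solution of (18) exactly when $M=2\omega$ satisfies $M(1-M)=\lambda$. This is the origin of the threshold $\lambda=1/4$.

We use three classical facts.

- The nonzero $H^1$ solutions of $u_{xx}-\omega^2u+2u^3=0$ are the translates of $\pm Q_\omega$.
- The sharp inequality $\|u\|_4^4\le3^{-1/2}\|u\|^3\|u_x\|$ holds [14]. Hence $E(u)\ge-\|u\|^6/12$, with equality at $Q_\omega$.
- If $\|u_n\|^2\to2\omega$ and $E(u_n)\to E(Q_\omega)$, then $u_n\to Q_\omega$ in $H^1$ after translations and changes of sign [15].

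With $\phi(x)=x-1-\log x$, define

$$
\mathcal F=E(u)+\lambda\int_k\phi(\rho/\rho_\omega)+\lambda\omega-\omega^2(1-M),\qquad \mathcal D=4\|\dot u\|^2+\int_k\frac{\dot\rho^2}\rho .\tag{19}
$$

The derivative of $\mathcal F$ with respect to $\omega$ vanishes, because $\int_k\rho=1-M$. We may therefore choose $\omega$ freely. The choice $\omega'=\lambda/[2(1-M)]$ gives

$$
\mathcal F=\Psi(M)+\Big[E(u)+\frac{M^3}{12}\Big]+\lambda\int_k\phi(\rho/\rho_{\omega'}),\qquad \Psi(M)=\frac{\lambda^2}{4(1-M)}-\frac{M^3}{12}.\tag{20}
$$

In particular $\mathcal F\ge\Psi(M)\ge-1/12$. Note that $\Psi'(M)$ has the sign of $\lambda-M(1-M)$.

**Lemma 4.** Along any solution of (16), $\mathcal F$ is finite and locally absolutely continuous for $t>0$, and $\dot{\mathcal F}=-\mathcal D$. If (17) holds on $[0,1]$, then $\mathcal F(1)\le C(B',\lambda)$.

*Proof.* Heat smoothing shows that $v$ is continuous in $H^1$ for $t>0$, with $\|v_x\|\le Ct^{-1/2}$. Maximal $L^2$ regularity puts $\dot v$ and $v_{xx}$ in $L^2_{\rm loc}(L^2)$. The function $y=\|v\|^2$ satisfies

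$$
\dot y=-\|v_x\|^2+2\|v\|_4^4/w .
$$

So $\dot y$ is continuous for $t>0$ and, by this same identity, integrable at $0$.

Now $w=y+\Gamma*y$, where $\Gamma=\sum_{n\ge1}(\lambda G)^{*n}=O(t^{-1/2})$ on bounded intervals. Thus $\dot w=\dot y+\Gamma+\Gamma*\dot y$ has the same two properties. From

$$
\partial_t(w\rho)=\lambda e^{-k^2t}+\lambda\int_0^te^{-k^2(t-t')}\dot w(t')\,dt'
$$

we get $|\dot\rho|\le C/(1+k^2)$, locally uniformly in $t>0$. The definition of $\rho$ gives $\rho\asymp1/(1+k^2)$. By (18), $\rho/\rho_\omega-1=O(1/(1+k^2))$, so $\mathcal F$ is finite. At $t=1$ all these bounds depend only on $B'$ and $\lambda$.

The same bounds justify differentiating under the integral. Using (18),

$$
\frac{d}{dt}E(u)=-4\|\dot u\|^2-2\kappa\dot M,
$$

$$
\frac d{dt}\,\lambda\!\int_k\phi(\rho/\rho_\omega)=\int_k\Big(k^2+\omega^2-\frac\lambda\rho\Big)\dot\rho=-\int_k\frac{\dot\rho^2}\rho-(\omega^2-2\kappa)\dot M .
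$$

Adding the derivative $\omega^2\dot M$ of the last term of $\mathcal F$ gives $-\mathcal D$. ∎

**Lemma 5.** Consider a sequence of states, taken from solutions of (16), with $\mathcal D\to0$ and $M\to M_0$. If $M_0(1-M_0)\le\frac32\lambda$, then $\mathcal F\to\Psi(M_0)$, and either $M_0=0$ or $M_0(1-M_0)=\lambda$.

*Proof.* We may pass to subsequences. By Cauchy–Schwarz, $\int_k|\dot\rho|\le\sqrt{\mathcal D}$.

Put $\omega_0=\lambda/4\pi$. If $2\kappa\le\omega_0^2$, then $\lambda\le|\dot\rho|+2\omega_0^2\rho$ for $|k|\le\omega_0$. Integrating over this interval gives $2\omega_0^2\le\sqrt{\mathcal D}$, which is eventually false. So $2\kappa=\omega^2$ with $\omega\ge\omega_0$.

For this $\omega$ we have $\dot\rho=\lambda(1-\rho/\rho_\omega)$. Since $\phi(x)\le(x-1)^2/x$,

$$
\int_k|\rho-\rho_\omega|\le\frac{\sqrt{\mathcal D}}{\omega^2},\qquad \lambda\int_k\phi(\rho/\rho_\omega)\le\frac{\mathcal D}{\omega^2}.\tag{21}
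$$

In particular $1-M-\lambda/2\omega\to0$.

Also $u_{xx}-\omega^2u+2u^3\to0$ in $L^2$. Pairing with $u$ and using the sharp inequality gives, up to terms that tend to zero,

$$
\|u_x\|^2+\omega^2\|u\|^2=2\|u\|_4^4\le\|u_x\|^2+\tfrac13\|u\|^6.\tag{22}
$$

If $\omega\to\infty$, then $M\to1$, which contradicts (22). So we may assume that $\omega$ converges, and then $u$ is bounded in $H^1$. If $\|u\|_\infty\to0$, then (22) gives $u\to0$ in $H^1$.

Otherwise, after translations and changes of sign, $u$ converges weakly to a nonzero solution of the stationary equation, namely $Q_\omega$. The remainder $y=u-Q_\omega$ has $\|y\|^2\to M_0-2\omega$. It tends to zero locally uniformly, so $Q_\omega^2y$ and $Q_\omega y^2$ tend to zero in $L^2$. Hence $y$ also satisfies (22).

It follows that either $y\to0$ in $H^1$, or $M_0-2\omega\ge\sqrt3\,\omega$. The second case gives $M_0(1-M_0)\ge(1+\sqrt3/2)\lambda$, which is excluded. The first gives $M_0(1-M_0)=\lambda$.

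In both remaining cases $E(u)\to-M_0^3/12$. Equations (19) and (21) then give $\mathcal F\to\Psi(M_0)$. ∎

### B. Loading above the threshold

We prove part (a), so let $\lambda>1/4$. Then $\Psi$ is strictly increasing, and Lemma 5 leaves only the case $M_0=0$.

Consider a solution that obeys (17) on $[0,1]$. By Lemma 4, $\mathcal D\le C(B')/(\tau-1)$ at some time in $[1,\tau]$. For large $\tau$, Lemma 5 makes $\mathcal F$ arbitrarily close to $\Psi(0)$ at that time. Since $\Psi(M)\le\mathcal F$ and $\mathcal F$ does not increase, $M$ stays arbitrarily small afterwards. The bound on $\mathcal F$ also bounds $\|u_x\|$, so $\|u\|_\infty$ stays small too. These estimates are uniform over such solutions.

Apply Proposition 1, with $t_0=1$, to the window ending at each layer. For any $\eta_1>0$ we obtain $\tau$ such that, for small $\epsilon$,

$$
\|U_l\|_\infty\le\eta_1\qquad\text{for all }l\ge(\tau+2)/\epsilon.\tag{23}
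$$

It remains to turn this into decay at fixed $\epsilon$. By (10), there is a constant $\tau_1$ with $\lambda\epsilon\sum_{1\le n\le\tau_1/\epsilon}G_n\ge5B$. Since $\theta_l\le B$, equation (13) provides a layer $i\in[l-\tau_1/\epsilon,l)$ with $\Pi_{i,l}\le1/2$. By (7) and (23),

$$
\|U_l\|_\infty\le e^{C\eta_1^2\tau_1}\,\Pi_{i,l}\|U_i\|_\infty+O(\delta)\le\tfrac34\|U_i\|_\infty+O(\delta),
$$

provided $\eta_1$ is a small enough constant and $i\ge(\tau+2)/\epsilon$. The constant in $O(\delta)$ is independent of $N$ and $l$.

Iteration gives $\|U_l\|_\infty\le Ce^{-c\epsilon l}+O(\delta)$ beyond the first $C/\epsilon$ layers. We have $|m^\mu(l+1)|\le\beta|h^\mu(l)|+\delta$, and $|m^\mu|\le1$ covers the initial layers. Choosing $\delta$ small proves (a). ∎

### C. Loading below the threshold

We prove part (b), so let $\lambda<1/4$. With $\omega$ as in the theorem, $M_+=2\omega$ is the larger root of $M(1-M)=\lambda$. Write $Q=Q_\omega$ and $z_*=(Q,\rho_\omega)$. Let $\mathcal P$ be the set of pairs $(\pm Q(\cdot-x),\rho_\omega)$ with $x\in\mathbb R$.

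*Step 1: finite times.* Suppose $d(u_0,z_*)\le\eta_1$, and write $u_0=Q+R$. Put $b(t)=\int_ke^{-k^2t}\rho_\omega$. Since $Q\in L^1$ and $\|R\|_\infty\le\eta_1$, we have $\|H_tR\|^2=b(t)+O(e^t\eta_1)$. The pair

$$
v=e^{\omega^2t/2}Q+H_tR,\qquad w=e^{\omega^2t}
$$

satisfies (16) on $[0,\tau]$ up to errors $O_\tau(\eta_1)$. For the second equation, use

$$
\lambda\int_0^tG(t-t')e^{\omega^2t'}dt'=(1-M_+)e^{\omega^2t}-b(t).
$$

By the stability property, if $\eta_1$ is small enough in terms of $\tau$, then

$$
u(t)=Q+e^{-\omega^2t/2}H_tR,\qquad \rho(t)=\rho_\omega\big(1-e^{-(k^2+\omega^2)t}\big),
$$

up to errors $O_\tau(\eta_1)$ in $\|\cdot\|_*$ and $L^1$ respectively. The two transient terms cancel in $\Sigma$. Therefore, on $[0,\tau]$,

$$
d(z(t),z_*)\le C_\tau\eta_1,\qquad |M(t)-M_+|\le e^{-\omega^2t}+C_\tau\eta_1.\tag{24}
$$

Moreover, (17) holds on $[0,1]$ with a fixed constant, so $\mathcal F(1)\le C$.

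*Step 2: attraction.* We claim that there is $\eta_0>0$ with the following property. For every $\eta_1>0$ there is $\tau\ge1$ such that

$$
d(u_0,\mathcal P)\le\eta_0\quad\Longrightarrow\quad d(z(t),\mathcal P)\le\eta_1/2\quad\text{for }t\ge\tau,\tag{25}
$$

as long as the solution exists.

Choose a compact interval $I\subset(1/2,1)$, with $M_+$ in its interior, on which $M(1-M)<\frac32\lambda$. On $I$, the function $\Psi$ has a strict minimum at $M_+$. By Lemma 5, if $M\in I$ and $\mathcal D$ is small enough, then $\mathcal F$ is arbitrarily close to $\Psi(M_+)$.

Take $\tau_0$ large and then $\eta_0$ small. By (24), $M\in I$ throughout $[\tau_0/2,\tau_0]$. By Lemma 4, $\mathcal D\le C/\tau_0$ at some time in this interval. At that time $\mathcal F$ is smaller than the values of $\Psi$ at both endpoints of $I$. Since $\Psi(M)\le\mathcal F$, the continuous function $M$ can never leave $I$ afterwards.

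Apply Lemmas 4 and 5 once more, on $[\tau_0,\tau]$. They show that $\mathcal F(t)-\Psi(M_+)$ is uniformly small for $t\ge\tau$ when $\tau$ is large. By (20), $M$ is then close to $M_+$ and both nonnegative remainders are small.

The compactness theorem [15] makes $u$ close in $H^1$ to a translate of $\pm Q$. The inequality $|x-1|\le C(\phi(x)^{1/2}+\phi(x))$, together with $\rho_\omega\in L^2\cap L^\infty$, makes $\rho$ close to $\rho_\omega$ in $L^1$. This proves (25).

*Step 3: the initial state.* Fix a small $\eta_1\le\eta_0/2$ and the corresponding $\tau$. Then fix $\eta_2$ much smaller than $\eta_1/C_{\tau+1}$.

The function $q(x)=\sqrt\lambda\,e^{-\omega x}\mathbf 1_{x>0}$ has $|\hat q|^2=\rho_\omega$. Take smooth, compactly supported approximations $\tilde Q$ of $Q$ in $\|\cdot\|_*$ and $\tilde q$ of $q$ in $L^2$. Put

$$
U^{\rm c}=\tilde Q+n^{-1/2}\sum_{i=1}^{n}\tilde q(\cdot-iX).
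$$

Choosing $n$ large and then $X$ large gives $d(U^{\rm c},z_*)\le\eta_2$.

Let $U_{-1}$ be the step function obtained by sampling $U^{\rm c}$, and let $h(-1)$ be the corresponding vector. Draw the $\sigma_i(0)$ independently with means $f(\xi_i(0)\cdot h(-1))$. Section III then applies from layer $-1$ onwards, and the bound of Lemma 3(i) already holds there.

Choose $t_0\le1/2$ small and put $j_0=\lceil t_0/\epsilon\rceil$. By (14) and (11), $U_{j_0}/\Pi_{-1,j_0}$ is within $\eta_2$ of $U^{\rm c}$ in $\|\cdot\|_*$. Since $\theta_{j_0}=1+o(1)$, we get $\Pi_{-1,j_0}=1+O(\eta_2)$. Hence $d(U_{j_0},z_*)\le C\eta_2$.

*Step 4: all layers.* Let $n_1=\lceil\tau/\epsilon\rceil$. For small $\epsilon$, Proposition 1 and (24) give

$$
d(U_l,\mathcal P)\le\eta_1\tag{26}
$$

for $j_0\le l\le j_0+n_1$. If (26) holds at $l$, then Proposition 1 and (25) show that it holds at $l+n_1$. Errors do not accumulate, because each comparison restarts from the actual state $U_l$. So (26) holds for all $j_0\le l\le e^{c_0N}$.

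By Proposition 1 and (24) with $\tau=1$, during the $1/\epsilon$ layers after any $l$ the state stays within $C\eta_1$ of the same element of $\mathcal P$. The sign of the pulse therefore never changes. Its centre moves by $O(\eta_1)$ in the moving frame during that time.

Finally, the rescaled vector $m(l+1)$ equals $K_lU_l+n_l+\zeta_l=U_l+o(1)$ in the supremum norm. Undoing the rescaling, with $s\omega/\sqrt W=m_*$ and $\eta_1$ small, proves (b). ∎

## V. Discussion and conclusions

Within the regime of the theorem, the kernel sets the speed, width and height of the retrieved pulse, but not the capacity. The reason can be read from (18). A soliton of mass $M$ sets the damping of the slow noise modes, and with that damping the noise carries mass $\lambda/M$. The variance $D$ cancels, and the condition $M+\lambda/M=1$ has a solution only for $\lambda\le1/4$. At the threshold the pulse still carries half the variance of the local field, so the transition is discontinuous.

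As $T\to0$, we have $s^2\to2/\pi$ and $g\to\pi/6$. The threshold for wide windows therefore tends to

$$
\alpha_*(0^+)=\frac1{6\pi}\simeq0.053 .
$$

It stays positive however wide the window is, although each individual overlap is only of order $D^{-1/2}$.

As $T\to1$, we have $s^2\sim1-T$ and $g\to2/3$, so $\alpha_*\sim(1-T)^2/6$. This applies to the rule of [4,5] for every fixed $0<\nu<1$, and the pulse then advances by approximately $1-\nu$ patterns per layer. For comparison, the stationary equations of [2] for $\nu=0$ or $1$, with noise variance $\Delta^2$, reduce to leading order to

$$
1-T=\frac{m^2}3+\Delta^2,\qquad \alpha=\frac43m^2\Delta^2 .
$$

These give $\alpha_c\sim(1-T)^2$. Near the critical noise level, any fixed competition between reconstruction and sequence processing thus costs the same factor of six.

In the limiting retrieval state the noise spectrum is Lorentzian. The correlations $C_n^2$ of [5] then decay as $e^{-\omega n/W}$, with $W\to\infty$. No truncation of their hierarchy at a fixed order would capture the threshold.

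The retrieval state in (b) is reached from a prepared input. We have not shown that a single stored pattern lies in its basin of attraction. The theorem also does not cover $T=0$ exactly, values of $\epsilon$ that are not small, or the recurrent network. In the last case the noise is correlated in time, and we see no reason for the threshold to keep the same value.
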